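# Sharp tractability bounds for integration over dilates of an arbitrary convex body

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^q$ be a convex body, and let $\mu$ be a probability measure with $\mu(S)\le (M\lambda(S))^\gamma$ for all Borel sets $S$, where $\lambda$ is Lebesgue measure. Consider the sets of volume at most $v$ obtained from $K$ by translations and coordinatewise dilations, and put $\Lambda=\gamma^{-1}+\log_+(Mv)$. We prove that $n$ random points have discrepancy at most $C\sqrt{q\Lambda/n}$ with respect to these sets, where $C$ is absolute. The class may have infinite VC dimension. For $q\ge3$, $Mv\ge1$ and $n\le qe^{c\Lambda}$, we show that the worst case over $K$ and $\mu$ has exact order $\min(1,\sqrt{q\Lambda/n})$, even for optimally chosen points. An application to radial basis function networks is given.

*MSC:* 65D30; 41A25; 11K38

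*Keywords:* Tractability; Discrepancy; Convex bodies; Radial basis function networks

## 1. Introduction

A quasi-Monte Carlo rule replaces an integral with respect to a probability measure $\mu$ on $\mathbb R^q$ by an average of $n$ function values. Its least possible error on a class $\mathscr F$ is
$$\mathscr E_n(\mathscr F,\mu):=\inf_{x_1,\dots,x_n\in\mathbb R^q}\ \sup_{f\in\mathscr F}\Big|\int f\,d\mu-\frac1n\sum_{i=1}^nf(x_i)\Big|.$$
Tractability concerns the joint dependence of this quantity on $n$ and $q$.

The main integration theorem of Mhaskar [13, Theorem 3.1] treats cells and, more generally, the ellipsoids of an arbitrary absolute norm, with centers in $[-R,R]^q$ and semiaxes at most $R_1$. Let $v$ be the largest volume of such an ellipsoid, and let $\kappa_2=\|(1,\dots,1)\|$. Under condition (2.1) below and some size conditions, his bound has the order
$$\sqrt{\frac{\mathsf B+q\gamma^{-1}\log (n/\mathsf B)}{n}},\tag{1.1}$$
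where
$$\mathsf B=3q\log(Mv)+3q^2\log2+3q\log(4q)+q\log\frac{R(1+\kappa_2+\kappa_2R_1)^2}{4R_1^2}+\log 2 .$$

For cells, VC theory gives $C\sqrt{q/n}$. This is due to Heinrich, Novak, Wasilkowski and Woźniakowski [8] for Lebesgue measure; see Aistleitner and Dick [2] for general measures. Hinrichs [9] and Dick [6] showed that the two exponents in the resulting bound on $n$ are optimal. For a general body this theory does not apply, because the translates of a single convex body in $\mathbb R^3$ can have infinite VC dimension (Naszódi and Taschuk [16]).

The tractable estimates of Mhaskar and Mao [14] require Hölder continuous kernels. Molchanov and Nagy [15, Theorem 7.1] obtain uniform convergence over translates, without a rate. Chaining can remove the $\log n$ from (1.1), but the natural one-sided covers use dilations by $1\pm\delta/q$ and leave a term $q\log q$.

Our first result replaces the numerator in (1.1) by $q(\gamma^{-1}+\log_+(Mv))$. It holds for every convex body, with no restriction on the centers or on the individual semiaxes. Our second result shows that this numerator has the correct order in $q$, $\gamma$ and $Mv$ simultaneously.

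Section 2 fixes the notation, Section 3 states the theorems, and Section 4 applies them to networks. All proofs are in Section 5.

## 2. Preparatory concepts

The letters $c,C$ denote positive absolute constants, whose values may change between occurrences.

### 2.1. Measures

Let $\lambda$ be Lebesgue measure, $M>0$ and $0<\gamma\le1$. As in [13], a probability measure $\mu$ satisfies the *continuity condition* with parameters $(M,\gamma)$ if
$$\mu(S)\le(M\lambda(S))^\gamma\quad\text{for all Borel sets }S\subseteq\mathbb R^q.\tag{2.1}$$
No probability measure satisfies this with $\gamma>1$. We write
$$\Lambda(v):=\gamma^{-1}+\log\max(1,Mv).$$

### 2.2. Geometrical concepts

A convex body is a compact convex set with nonempty interior. Products and quotients of vectors are taken coordinatewise, and $|x|$ is the Euclidean norm. A *copy* of a convex body $K$ is a set $y+rK$ with $y\in\mathbb R^q$ and $r\in[0,\infty)^q$.

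### 2.3. Function classes

Let $\mathscr B(K,v)$ consist of the constant $1$ and the characteristic functions of all copies of $K$ of volume at most $v$. If $K$ is the unit ball of an absolute norm, then $\mathscr B(K,R_1^q\lambda(K))$ contains the class in (1.1) for every $R$.

The class $\operatorname{conv}(\mathscr F)$ consists of the functions $\int\Phi(\cdot,t)\,d\sigma(t)$, where $\Phi$ is jointly measurable, each $\Phi(\cdot,t)$ belongs to $\mathscr F$, and $\sigma$ has total variation at most $1$. For the classes above, Fubini's theorem gives $\mathscr E_n(\operatorname{conv}(\mathscr F),\mu)=\mathscr E_n(\mathscr F,\mu)$; see [13, Proposition 2.2].

## 3. Tractability of integration

**Theorem 3.1.** *Let $K\subset\mathbb R^q$ be a convex body, let $\mu$ satisfy (2.1), and let $X_1,\dots,X_n$ be independent with law $\mu$. With probability at least $1-e^{-q}$, every copy $B$ of $K$ satisfies*
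$$\Big|\mu(B)-\frac{\#\{i:X_i\in B\}}n\Big|\le C\sqrt{\frac{q\,\Lambda(\lambda(B))}{n}}.\tag{3.1}$$
*In particular, for all $v>0$ and $n\ge1$,*
$$\mathscr E_n(\operatorname{conv}(\mathscr B(K,v)),\mu)\le C\sqrt{q\Lambda(v)/n}.$$

The nodes can therefore be taken in any Borel set of full $\mu$-measure. In the following converse, they may lie anywhere in $\mathbb R^q$.

**Theorem 3.2.** *Let $q\ge3$, $0<\gamma\le1$, $Mv\ge1$, $\Lambda=\Lambda(v)$ and $1\le n\le qe^{c\Lambda}$.*

(a) *There are a convex body $K$ and a probability measure $\mu$ satisfying (2.1) such that*
$$\mathscr E_n(\mathscr B(K,v),\mu)\ge c\min\big(1,\sqrt{q\Lambda/n}\big).$$

(b) *If $\Lambda\ge C\log q$, then $K$ can be chosen as the unit ball of an absolute norm, and the bound holds already for its translates.*

Under the hypotheses of Theorem 3.2, we thus have
$$\sup_{K,\mu}\mathscr E_n(\operatorname{conv}(\mathscr B(K,v)),\mu)\asymp\min\Big(1,\sqrt{\frac{q(\gamma^{-1}+\log(Mv))}{n}}\Big)$$
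with absolute constants.

We do not claim optimality for larger $n$. In a fixed dimension, stratified sampling can improve the exponent $1/2$; see [3]. We also leave open whether the whole factor $\Lambda$ is needed for absolute norms when $\Lambda=o(\log q)$.

**Example 1.** Let $\mu$ be uniform on any Borel set $\Omega$ of finite positive volume. For every convex body $K$, there are $n$ points of $\Omega$ with discrepancy at most $C\sqrt{q/n}$ on all copies of $K$ of volume at most $\lambda(\Omega)$. The case $K=\Omega=[0,1]^q$ gives the theorem of [8]. If $K=\Omega$ is the unit ball of an absolute norm and $R=R_1=1$, then (1.1) has $\mathsf B\ge3q^2\log 2$. The guaranteed number of nodes therefore drops from quadratic to linear in $q$.

**Example 2.** Let $\gamma=1$ and $Mv=q^q$. For a small fixed accuracy, the worst absolute norm and measure require a number of nodes of exact order $q^2\log q$. This order, which appears as a general upper bound in [13], can therefore occur.

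## 4. Applications

Let $\|\cdot\|$ be any norm, and let $\tau$ be the volume of its unit ball. Let $\phi:[0,\infty)\to\mathbb R$ be left continuous, vanish at infinity, and have total variation $1$.

**Theorem 4.1.** *Let $\mu$ satisfy (2.1). For every $n$ there are centers $y_1,\dots,y_n$, independent of $\phi$, such that*
$$\sup_{x\in\mathbb R^q}\Big|\int\phi(\|x-y\|)\,d\mu(y)-\frac1n\sum_{j=1}^n\phi(\|x-y_j\|)\Big|\le C\sqrt{\frac qn}\int_{[0,\infty)}\sqrt{\Lambda(\tau r^q)}\,|d\phi(r)|.$$
*If $\int_{r_0\delta^{-\beta}}^\infty|d\phi|\le\delta$ for some $r_0,\beta>0$ and all $0<\delta\le1$, the right side is at most $C\sqrt{q(\Lambda(\tau r_0^q)+q\beta)/n}$.*

Compared with [13, Theorem 4.2], there is no logarithm of $n$, the measure needs no decay condition, and the norm need not be absolute.

## 5. Proofs

We first bound the ordinary covering numbers of the copies of $K$. We then use convexity to show that, on a random sample, an ordinary cover does the work of a one-sided cover.

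Several techniques are borrowed. Lemma 5.1 follows the use of localization for Remez-type inequalities, as in [17]. In Lemma 5.4, the averaging over parameters is in the spirit of PAC-Bayesian bounds [12], and the use of Helly's theorem is the compression argument of [5,7]. The final chaining is standard; compare [1].

Until the proof of Theorem 3.1 is complete, we normalize $\lambda(K)=1$. For an affine map $u:\mathbb R^q\to\mathbb R^q$, put
$$K_u:=\{z:\ z+u(z)\in K\text{ and }z-u(z)\in K\}.$$
This is a compact convex subset of $K$.

**Lemma 5.1.** *Let $0<\eta\le1/10$ and $\sigma=\eta^{11}$. If $\lambda(K_u)\ge\eta$, then $\lambda(K_{\sigma u})\ge1-\eta$.*

**Proof.** We use the localization lemma of Lovász and Simonovits [11], in the form given in [10, Section 2]. It states that if $g,h$ are lower semicontinuous integrable functions on $\mathbb R^q$ with positive integrals, then there are affine maps $z:[0,1]\to\mathbb R^q$ and $l:[0,1]\to[0,\infty)$ such that $\int_0^1 g(z(x))l(x)^{q-1}dx>0$ and $\int_0^1 h(z(x))l(x)^{q-1}dx>0$.

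Suppose that the conclusion fails, and apply this to
$$g=1_{\operatorname{int}K_u}-\tfrac\eta2 1_K,\qquad h=1_{(\operatorname{int}K)\setminus K_{\sigma u}}-\eta1_K.$$
We obtain a probability $\mathsf P$ with a log-concave density $p$ on the interval $J=z^{-1}(K)$, such that
$$\mathsf P(z(x)\in K_u)>\eta/2,\qquad \mathsf P(z(x)\notin K_{\sigma u})>\eta.\tag{5.1}$$

Rescale $x$ so that $\max p=p(x_0)=1$. Unimodality gives $p(x_0\pm e)\le1/e$, and log-concavity then gives $p(x)\le e^{1-|x-x_0|/e}$. Hence the mean of $|x-x_0|$ is at most $2e^3<41$. With $R=164/\eta$, we have $\mathsf P(|x-x_0|>R)\le\eta/4$. Therefore
$$\{x:|x-x_0|\le R,\ z(x)\in K_u\}$$
is an interval $[x_1,x_2]$ of length at least $\eta/4$.

Call $x\in J$ good if $|x-x_0|\le R$ and its distance from each end of $J$ is at least $\eta/4$. The good points have probability at least $1-3\eta/4$.

Fix a good $x$, and put $t=\eta/(16R)$ and $u_i=u(z(x_i))$. For $i=1,2$, write $x=tx_i+(1-t)x_i'$. Then $|x_i'-x|\le4tR=\eta/4$, so $x_i'\in J$ and
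$$z(x)\pm tu_i=t\,(z(x_i)\pm u_i)+(1-t)z(x_i')\in K.$$
Since $u\circ z$ is affine, $u(z(x))=c_1u_1+c_2u_2$ with $|c_1|+|c_2|\le16R/\eta=1/t$. The symmetric convex set $\{w:z(x)\pm w\in K\}$ therefore contains $t^2u(z(x))$. As $t^2\ge10^{-7}\eta^4\ge\sigma$, we get $z(x)\in K_{\sigma u}$. This contradicts (5.1). □

Identify $\theta=(a,b)\in\mathbb R^{2q}$ with the map $z\mapsto az+b$. Let $I$ be the identity map and $\det\theta=\prod a_j$. For $\theta$ in the group $\Theta=(0,\infty)^q\times\mathbb R^q$, put $B_\theta=\theta^{-1}(K)$. These are the copies of $K$ of positive volume, and $\lambda(B_\theta)=1/\det\theta$. In these coordinates, the sets
$$\Theta_v:=\{\theta\in\Theta:\lambda(B_\theta)\le v\}\qquad\text{and}\qquad\{\theta:\theta(z)\in K\}\quad(z\in\mathbb R^q)\tag{5.2}$$
are closed and convex in $\mathbb R^{2q}$.

Write $d(\theta,\theta')=\lambda(B_\theta\triangle B_{\theta'})$. The measure $d\nu=d\theta/\det\theta$ on $\Theta$ is invariant under $\theta\mapsto\theta\circ\theta_0$. For $0<\eta\le1/10$, define
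$$U=\Big\{u=(s,w)\in(-1,1)^q\times\mathbb R^q:\ \lambda(K_u)\ge\eta,\ \prod_j(1-s_j^2)\ge\eta^2\Big\},\qquad W=\eta^{11}U.$$
These are bounded symmetric Borel neighborhoods of $0$. We denote the volume of a set $W'\subseteq\mathbb R^{2q}$ by $|W'|$.

**Lemma 5.2.** (a) *Let $\theta\in\Theta_1$ and $\theta_u=(I+u)\circ\theta$. Then $d(\theta_u,\theta)\le5\eta$ for $u\in W$. Moreover, $\nu\{\theta_u:u\in W'\}\ge|W'|/2$ for every Borel set $W'\subseteq W$.*

(b) *For every $\theta_0\in\Theta$,*
$$\nu\Big\{\theta:\lambda(B_\theta\cap B_{\theta_0})\ge\eta\sqrt{\lambda(B_\theta)\lambda(B_{\theta_0})}\Big\}\le\eta^{-28q}|W|.$$

**Proof.** (a) By invariance, and since $\lambda(B_\theta)\le1$, we may take $\theta=I$. For $u=(s,w)\in W$, we have $\sum s_j^2\le2\eta^{22}\log(1/\eta)\le\eta$. Thus $\det(I+u)\det(I-u)\ge1-\eta$.

The sets $K$ and $B_{I\pm u}$ contain $K_u$, which has volume at least $1-\eta$ by Lemma 5.1. Hence $\det(I\pm u)\le(1-\eta)^{-1}$, which proves the assertion about $\nu$. It also follows that $\det(I+u)\ge(1-\eta)^2$, so
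$$d(I+u,I)\le(1-\eta)^{-2}-(1-\eta)+\eta\le5\eta.$$

(b) We may take $\theta_0=I$. For $\theta=(a,b)$ in the set in question, put
$$\vartheta=\frac{I+\theta}2,\qquad u=(s,w)=\Big(\frac{a-1}{a+1},\frac b{a+1}\Big).$$
Then $(I+u)\circ\vartheta=\theta$ and $(I-u)\circ\vartheta=I$, so $K_u=\vartheta(K\cap B_\theta)$. Consequently,
$$1\ge\lambda(K_u)\ge\eta\prod_j\frac{1+a_j}{2\sqrt{a_j}}=\eta\prod_j(1-s_j^2)^{-1/2}.$$
Thus $u\in U$. Also $\det(I+u)\le1/\eta$, because $K_u\subseteq B_{I+u}$. The inverse substitution is $a=(1+s)/(1-s)$, $b=2w/(1-s)$, and it gives
$$d\nu=4^q\prod_j\frac{1+s_j}{(1-s_j^2)^2}\,du\le4^q\eta^{-5}\,du.$$
Since $|U|=\eta^{-22q}|W|$, the assertion follows. □

In the next two lemmas, assume $M\ge1$. For $0<\varepsilon\le1$, set
$$\eta=\frac{(\varepsilon/8)^{2/\gamma}}{1000M},\qquad H=H(\varepsilon)=30q\log(1/\eta).$$
By (2.1),
$$\lambda(S)\le1000\eta\quad\Longrightarrow\quad\mu(S)\le\varepsilon^2/64.\tag{5.3}$$
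Put
$$\mathcal T=\{\theta\in\Theta_1:\mu(B_\theta)\ge\varepsilon\},\qquad\mathcal T'=\{\theta\in\Theta_2:\mu(B_\theta)\ge\varepsilon/2\}.$$
Lemma 5.2(a) and (5.3) show that $\theta_u\in\mathcal T'$ whenever $\theta\in\mathcal T$ and $u\in W$.

**Lemma 5.3.** *We have $\nu(\mathcal T')\le e^H|W|/4$. There is a set $\mathcal N\subseteq\mathcal T$ with at most $e^H/2$ elements such that each $\theta\in\mathcal T$ is within $d$-distance $10\eta$ of $\mathcal N$.*

**Proof.** Suppose that $k$ bodies with parameters in $\mathcal T'$ have pairwise intersections of volume less than $2\eta$. By (5.3) and inclusion–exclusion, $1\ge k\varepsilon/2-k^2\varepsilon^2/128$. This fails for $k=\lceil4/\varepsilon\rceil$, so a maximal such family has at most $4/\varepsilon$ members. The sets in Lemma 5.2(b) associated with these members cover $\mathcal T'$. Hence
$$\nu(\mathcal T')\le(4/\varepsilon)\eta^{-28q}|W|\le e^H|W|/4.$$

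If elements $\theta$ of $\mathcal T$ have mutual distances greater than $10\eta$, their sets $\{\theta_u:u\in W\}$ are disjoint subsets of $\mathcal T'$, each of measure at least $|W|/2$. A maximal family of such elements is the required $\mathcal N$. □

Let $\mathcal A(\varepsilon)=\{\emptyset\}\cup\{B_\theta:\theta\in\mathcal N\}$. This family has at most $e^H$ members. For every $\theta\in\Theta_1$, one of its members $A$ satisfies $\mu(B_\theta\triangle A)\le\varepsilon$.

**Lemma 5.4.** *Suppose $n\varepsilon\le H$. With probability at least $1-e^{-H}$, for every $\theta\in\Theta_1$ there is $A\in\mathcal A(\varepsilon)$ such that $B_\theta\triangle A$ has $\mu$-measure at most $\varepsilon$ and contains fewer than $91H$ of the points $X_i$.*

**Proof.** If $Z$ is a sum of independent Bernoulli variables, then Markov's inequality for $e^{\pm Z}$ gives
$$\operatorname{Prob}(Z\ge2\mathbb EZ+t)\le e^{-t},\qquad\operatorname{Prob}(Z\le\tfrac12\mathbb EZ-t)\le e^{-t}.\tag{5.4}$$

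Fix $\theta_0\in\mathcal N$, and put $B_0=B_{\theta_0}$ and $\mathcal T_0=\{\theta\in\mathcal T:d(\theta,\theta_0)\le10\eta\}$. Let $N=\lceil H/\eta\rceil$, so that $N\ge n$. Independently of the $X_i$, draw independent auxiliary points $Y_1,\dots,Y_N$, uniform on a Borel set of volume $1$ containing $B_0$. Let $Z(\theta)$ be the total number of points $X_i,Y_i$ in $B_0\setminus B_\theta$.

*Step 1: points of $B_0$ outside $B_\theta$.* If $d(\theta',\theta_0)\le15\eta$, then $\mathbb EZ(\theta')\le n\varepsilon+15\eta N\le17H$. Consider the random set
$$\mathcal D=\{\theta'\in\mathcal T':d(\theta',\theta_0)\le15\eta,\ Z(\theta')\ge38H\}.$$
By (5.4), Fubini's theorem and Lemma 5.3, $\mathbb E\nu(\mathcal D)\le e^{-3H}|W|/4$.

Since $\theta$ is the midpoint of $\theta_u$ and $\theta_{-u}$, convexity gives $Z(\theta)\le Z(\theta_u)+Z(\theta_{-u})$. If some $\theta\in\mathcal T_0$ has $Z(\theta)\ge76H$, then for every $u\in W$ one of $\theta_{\pm u}$ lies in $\mathcal D$. Lemma 5.2(a) then gives $\nu(\mathcal D)\ge|W|/4$. By Markov's inequality, except with probability $e^{-3H}$,
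$$Z(\theta)<76H\qquad\text{for all }\theta\in\mathcal T_0.\tag{5.5}$$

*Step 2: compression.* For a finite set $P$ and $v>0$, let $\theta^*(P,v)$ be the unique element of least Euclidean norm in $\{\theta\in\Theta_v:P\subseteq B_\theta\}$, when that set is nonempty.

The convex sets $\{\theta\in\Theta_v:|\theta|<|\theta^*(P,v)|\}$ and $\{\theta:\theta(z)\in K\}$, $z\in P$, have no common point. By Helly's theorem, some subfamily of at most $2q+1$ of them has no common point. This subfamily must include the first set. Hence
$$\theta^*(P,v)=\theta^*(P',v)\quad\text{for some }P'\subseteq P\text{ with }\#P'\le2q.$$
The least norm is lower semicontinuous in the points, so $\theta^*$ has a Borel graph and is measurable. The number of ways to select at most $2q$ of the points $X_i,Y_i$ is at most $(eN/q)^{2q}\le\eta^{-4q}\le e^H$.

*Step 3: points of $B_\theta$ outside $B_0$.* Put $v_0=\lambda(B_0)+10\eta$. Fix a selection $P'$ and condition on its points. The body $B^*=B_{\theta^*(P',v_0)}$, if defined, is then fixed and independent of the other points. There are two cases.

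(i) If $\lambda(B_0\setminus B^*)>200\eta$, the expected number of unselected $Y_i$ in $B_0\setminus B^*$ is at least $180H$. This number exceeds $76H$, except with probability at most $e^{-4H}$.

(ii) Otherwise $\lambda(B^*\setminus B_0)\le210\eta$, and so $\mu(B^*\setminus B_0)\le\varepsilon$. This set contains fewer than $6H+2q\le7H$ of the $X_i$, except with probability at most $e^{-4H}$.

These conclusions hold for all selections, except with probability $e^{-3H}$.

Now let $\theta\in\mathcal T_0$, so that $\theta\in\Theta_{v_0}$. Let $P$ consist of all the $X_i,Y_i$ in $B_\theta$. By Step 2, one of the bodies $B^*$ contains $P$. Case (i) is excluded for this body by (5.5). Hence $B_\theta\setminus B_0$ contains fewer than $7H$ of the $X_i$, and $B_\theta\triangle B_0$ contains fewer than $83H$.

A union bound over $\mathcal N$ proves the assertion for all $\theta\in\mathcal T$, except with probability $2e^{-2H}$.

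*Step 4: bodies of small measure.* By (5.4) and the same conditioning, the following two statements hold except with probability $2e^{-3H}$:

- Each member of $\mathcal A(\varepsilon)$ of $\mu$-measure at most $2\varepsilon$ contains fewer than $8H$ of the $X_i$.
- Each body $B_{\theta^*(P',1)}$ of $\mu$-measure at most $\varepsilon$, where $P'$ consists of at most $2q$ of the $X_i$, contains fewer than $7H$ of the $X_i$.

By the first statement and Step 3, every $B_{\theta'}$ with $\theta'\in\Theta_1$ and $\mu(B_{\theta'})=\varepsilon$ contains fewer than $91H$ of the $X_i$.

Suppose that $\theta\in\Theta_1$, that $\mu(B_\theta)<\varepsilon$, and that $B_\theta$ contains a set $P$ of at least $91H$ of the $X_i$. By the second statement, $\theta^*=\theta^*(P,1)$ satisfies $\mu(B_{\theta^*})>\varepsilon$. The function $\theta'\mapsto\mu(B_{\theta'})$ is continuous, so it equals $\varepsilon$ at some $\theta'$ on the segment from $\theta$ to $\theta^*$. By (5.2), $\theta'\in\Theta_1$ and $P\subseteq B_{\theta'}$, which is a contradiction. Thus $A=\emptyset$ works whenever $\mu(B_\theta)<\varepsilon$.

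The total exceptional probability is at most $e^{-H}$. The conclusion concerns only the $X_i$, so the auxiliary points may be integrated out. □

**Proof of Theorem 3.1.** Fix $v\ge1/M$ and put $D=q\Lambda(v)$. We first prove the bound $C\sqrt{D/n}$ for all $\theta\in\Theta_v$, except with probability $e^{-2D}$. After rescaling the space, we may assume $v=1$ and $M\ge1$. We may also assume $n\ge2D$, since the bound is otherwise trivial.

Let $\varepsilon_i=2^{-i}$ and $H_i=H(\varepsilon_i)$. Then
$$30(D+i)\le H_i\le CD(i+1).$$
Choose $k$ with $D/n\le\varepsilon_k<2D/n$. For $\theta\in\Theta_1$, choose $A_i\in\mathcal A(\varepsilon_i)$ with $\mu(B_\theta\triangle A_i)\le\varepsilon_i$ for $0\le i\le k$. Take $A_0=\emptyset$, and take $A_k$ from Lemma 5.4.

Let $\Gamma$ be the empirical measure minus $\mu$. There are at most $e^{2H_i}$ pairs $(A,A')\in\mathcal A(\varepsilon_i)\times\mathcal A(\varepsilon_{i-1})$ with $\mu(A\triangle A')\le3\varepsilon_i$. By Bernstein's inequality, except with probability $e^{-H_i}$, all of them satisfy
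$$|\Gamma(A)-\Gamma(A')|\le C\Big(\sqrt{\frac{\varepsilon_iH_i}n}+\frac{H_i}n\Big)\le C(i+1)2^{-i/2}\sqrt{D/n}.$$
Lemma 5.4 gives
$$|\Gamma(B_\theta)-\Gamma(A_k)|\le\varepsilon_k+91H_k/n\le C(k+1)2^{-k/2}\sqrt{D/n}.$$
Summation yields $|\Gamma(B_\theta)|\le C\sqrt{D/n}$. The exceptional probability is at most $2\sum_ie^{-H_i}\le e^{-2D}$.

Now apply this with $v=e^j/M$ for $j=0,1,\dots$. The exceptional probabilities sum to at most $\sum_{j\ge1}e^{-2qj}\le e^{-q}$. For a given $B$, the least such $v\ge\lambda(B)$ has $\Lambda(v)\le2\Lambda(\lambda(B))$. This proves (3.1) for copies of positive volume.

A copy of volume zero lies in a hyperplane on which one coordinate is constant. Almost surely, no such hyperplane contains two of the $X_i$, so these copies have discrepancy at most $1/n$. □

**Proof of Theorem 4.1.** Let $K$ be the unit ball, and take centers satisfying (3.1). We have
$$\phi(\|x-y\|)=-\int_{[0,\infty)}1_{x+rK}(y)\,d\phi(r),$$
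so the first assertion follows from Fubini's theorem. The decay assumption gives $\int\log_+(r/r_0)\,|d\phi(r)|\le\beta$. Since $\Lambda(\tau r^q)\le\Lambda(\tau r_0^q)+q\log_+(r/r_0)$, Jensen's inequality gives the second assertion. □

For the lower bound, we construct a matrix of large discrepancy and encode it in the boundary of a convex body. The matrix estimate uses the fourth moment method [4]. Encoding a set system on a paraboloid goes back to [16].

**Lemma 5.5.** *Let $h,\ell\ge1$ be integers and $L=h\ell$. There is an $L\times N$ matrix $A$ of zeros and ones, with $N\le2^h(2\ell)^4$, that has the following property. Call a function of $k\in\{1,\dots,N\}^m$ elementary if it has the form $\beta\prod_{j\in J}A(a_j,k_j)$, where $0\le\beta\le1$ and $J\subseteq\{1,\dots,m\}$. If $mL\ge400n$, then any elementary functions $f_1,\dots,f_n$ satisfy*
$$\max_k\Big|\frac1{4mL}\sum_{j=1}^m\sum_{a=1}^LA(a,k_j)-\frac1n\sum_{i=1}^nf_i(k)\Big|\ge\frac1{60\sqrt\ell}.\tag{5.6}$$

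**Proof.** Take a field of characteristic two whose size lies in $(\ell,2\ell]$. Evaluate a random polynomial of degree at most three at $\ell$ distinct points, and apply a nontrivial additive character. This gives four-wise independent uniform signs $\zeta_1,\dots,\zeta_\ell$. For $x\in\mathbb R^\ell$, the sum $\sum\zeta_ix_i$ has second moment $|x|^2$ and fourth moment at most $3|x|^4$. By Hölder's inequality, its mean absolute value is at least $|x|/\sqrt3\ge\|x\|_1/\sqrt{3\ell}$.

Index the rows by pairs $(g,i)$ with $g\le h$ and $i\le\ell$. Index the columns by a polynomial together with a vector $\sigma\in\{\pm1\}^h$. Let the entries be $(1+\sigma_g\zeta_i)/2$, so that each row has mean $1/2$. Choosing the best polynomial and then the best $\sigma$ shows that, for either sign,
$$\max_k\ \pm\sum_ax_a\big(A(a,k)-\tfrac12\big)\ge\frac{\|x\|_1}{2\sqrt{3\ell}},\qquad x\in\mathbb R^L.\tag{5.7}$$

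Let $E_j$ be the average over $k_{j+1},\dots,k_m$ of the expression inside the absolute value in (5.6). Then
$$E_j-E_{j-1}=\sum_ax_{ja}\big(A(a,k_j)-\tfrac12\big),\qquad x_{ja}=\frac1{4mL}-\frac{b_{ja}}n,$$
where $b_{ja}$ depends only on $k_1,\dots,k_{j-1}$. Moreover, $0\le b_{ja}\le\sum_i2^{-r_{ij}}$. This sum is over those $i$ for which $f_i$ has the factor $A(a,k_j)$, and $r_{ij}$ counts the factors of $f_i$ with index greater than $j$. Therefore
$$\sum_{j,a}\sqrt{b_{ja}}\le n\sum_{r\ge0}2^{-r/2}\le3.5n.$$
At most $3.5\sqrt{8nmL}\le mL/2$ pairs can have $b_{ja}\ge n/(8mL)$. Thus $\sum_{j,a}|x_{ja}|\ge1/16$ for every $k$.

Choose $k_1,\dots,k_m$ successively by (5.7), giving every increment the sign of $E_0$ (the positive sign if $E_0=0$). Then $|E_m|\ge1/(32\sqrt{3\ell})\ge1/(60\sqrt\ell)$. □

**Proposition 5.1.** *Let $q\ge3$ and $m=\lfloor q/3\rfloor$. Let $\ell,L,N$ be as in Lemma 5.5, with $mL\ge400n$. There are a convex body $K$, a probability measure $\mu_0$ with density at most $V/\lambda(K)$, and a uniformly bounded family of copies of $K$ of volume $\lambda(K)$, such that for any $z_1,\dots,z_n\in\mathbb R^q$, some member $B$ of the family satisfies*
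$$\Big|\frac{\mu_0(B)}4-\frac{\#\{i:z_i\in B\}}n\Big|\ge\frac1{120\sqrt\ell}.\tag{5.8}$$
*This can be achieved* (a) *with $V\le(2LN)^C$, or* (b) *with $V\le(qnLN)^C$, using only translates of the unit ball of an absolute norm.*

**Proof.** The two constructions use $2m+1$ and $3m$ coordinates, respectively. We multiply all sets by $[-1,1]$ in each remaining coordinate, which does not affect the estimates.

(a) *A periodic sequence.* Put
$$T=2000L,\quad\delta=1/T,\quad J=NT,\quad G=6J^3,\quad P=GL.$$
For $1\le i\le J$, let $\kappa_i=i+2Ji^2$, and assign a column $k(i)$ to $i$ so that each column is used $T$ times. A nonzero difference $\kappa_{i'}-\kappa_i$ lies in $(-G/2,G/2)$. It determines $i'-i$ and $i'^2-i^2$, and hence it determines $i$ and $i'$.

Define a $P$-periodic sequence by $\omega(aG+\kappa_i)=A(a,k(i))$, with $\omega=0$ on all other residues. The preceding observation shows that
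$$\text{if }G\nmid p,\text{ then }\omega(p+\kappa_i)=1\text{ for at most one }i.\tag{5.9}$$

*The body.* Let $\Delta=\delta/\sqrt m$, $\xi=\Delta/P$, $\rho=\xi/2$, and
$$\psi(x)=\sum_{p\in\mathbb Z}(1-\omega(p))\big(\rho^2-(x-p\xi)^2\big)_+.$$
This function has period $\Delta$. At most one summand is nonzero at any $x$. Thus $x^2+\psi(x)$ is a supremum of $x^2$ and affine functions, and so it is convex.

For $z=(u,w,y)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, write $s_j=w_j-u_j^2$. For $t\in\mathbb R^m$ and $\zeta\in\mathbb R$, define $K_{t,\zeta}$ by
$$s_j\ge\psi(u_j+t_j)\quad(1\le j\le m),\qquad0\le y+\zeta\le6m-\sum_js_j-|u+t|^2.\tag{5.10}$$
Then $K=K_{0,0}$ is a convex body, and $K_{t,\zeta}$ is its preimage under the shear
$$(u,w,y)\mapsto(u+t,\ w+2tu+t^2,\ y+\zeta).\tag{5.11}$$
At the end of the proof we shall replace these shears by dilations.

*Reduction to elementary functions.* Given $k\in\{1,\dots,N\}^m$, make the following choices independently for each $j$. Choose $i_j$ uniformly among the indices with $k(i_j)=k_j$. Then choose $t_j\in\{\xi\kappa_{i_j},\ \xi\kappa_{i_j}-\Delta\}$ with mean zero. Independently, choose $\zeta$ uniformly in $\{\delta,2\delta,\dots,1\}$. Put
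$$F_z(k)=\operatorname{Prob}(z\in K_{t,\zeta}).$$
We claim that every $F_z$ is uniformly within $9\delta$ of an elementary function.

If some $s_j<0$, or if $|u|>3\sqrt m$, then $F_z=0$. Otherwise,
$$\mathbb E\big||u+t|^2-|u|^2\big|\le2\Delta|u|+m\Delta^2\le7\delta.$$
Because of the choice of $\zeta$, replacing $|u+t|^2$ by $|u|^2$ in (5.10) changes the probability by at most $8\delta$. The new probability factors as
$$\beta(z)\prod_j\operatorname{Prob}\big(s_j\ge\psi(u_j+t_j)\big),\qquad 0\le\beta(z)\le1.$$
Write $u_j=p\xi+x$ with $|x|\le\rho$. The $j$th factor equals $1$ if $s_j\ge\rho^2-x^2$, and it equals $\mathbb E\,\omega(p+\kappa_{i_j})$ otherwise. The latter value is $A(a,k_j)$ if $p\equiv aG\pmod P$. If $G\nmid p$, it is at most $\delta$ by (5.9), and the whole product is then within $\delta$ of zero. This proves the claim.

*The measure.* Define $S_{ja}$ by the conditions
$$|u_j|\le1,\qquad\operatorname{dist}(u_j,\ aG\xi+\Delta\mathbb Z)\le\rho/2,\qquad0\le s_j\le\rho^2/2,$$
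$$s_{j'}\ge\rho^2\quad(j'\ne j),\qquad0\le y\le6m-1-\sum_{j'}s_{j'}-|u|^2.$$
These sets are disjoint. For $z\in S_{ja}$, the elementary function obtained above is $A(a,k_j)$. Let $\mu_0$ be the average of the uniform distributions on these $mL$ sets.

The substitution $w\mapsto s$ preserves volume, and the set $\{s\ge0,\ y\ge0,\ |u|^2+\sum s_j+y\le r\}$ has volume
$$\mathcal V_m(r)=\frac{\pi^{m/2}r^{3m/2+1}}{\Gamma(3m/2+2)}.$$
Hence $\lambda(K)\le\mathcal V_m(6m)$. Stirling's formula gives $\mathcal V_{m-1}(6m-3)\ge c\,\mathcal V_m(6m)$, and so
$$\lambda(S_{ja})\ge\frac\rho\Delta\cdot\frac{\rho^2}2\cdot\mathcal V_{m-1}(6m-3)\ge\frac{c\,\delta^2}{mP^3}\,\lambda(K).$$
We may therefore take $V=CP^3\delta^{-2}\le(2LN)^C$, which is independent of $m$.

By Lemma 5.5 and the claim, for any nodes there is a $k$ with
$$\Big|\frac14\int F_z(k)\,d\mu_0(z)-\frac1n\sum_iF_{z_i}(k)\Big|\ge\frac1{60\sqrt\ell}-12\delta\ge\frac1{100\sqrt\ell}.$$
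So the left side of (5.8) is at least $1/(100\sqrt\ell)$ for one of the finitely many sets $K_{t,\zeta}$ that can occur.

*From shears to dilations.* In the $j$th coordinate plane, the linear part of (5.11) is $\exp(t_jQ_0)$, where
$$Q_\epsilon=\begin{pmatrix}\epsilon&0\\2&-\epsilon\end{pmatrix}.$$
Replace $Q_0$ by $Q_\epsilon$ with $\epsilon>0$, and call the resulting preimages $K^\epsilon_{t,\zeta}$. Let $Z_\epsilon$ be the union of the finitely many sets $K^\epsilon_{t,\zeta}\triangle K_{t,\zeta}$. Then $\lambda(Z_\epsilon)\to0$ as $\epsilon\to0$.

Choose a ball $O$ about $0$ so small that translations by its elements change each $\mu_0(K_{t,\zeta})$ by at most $\delta$. Then fix $\epsilon$ with $n\lambda(Z_\epsilon)<\lambda(O)$ and $V\lambda(Z_\epsilon)\le\delta\lambda(K)$.

For any nodes, there is $x\in O$ such that no $z_i-x$ lies in $Z_\epsilon$. Apply the preceding bound to the nodes $z_i-x$. For some $B=x+K^\epsilon_{t,\zeta}$, the left side of (5.8) is then at least
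$$\frac1{100\sqrt\ell}-\frac\delta2\ge\frac1{120\sqrt\ell}.$$
Finally, make a volume-preserving linear change of coordinates that diagonalizes $Q_\epsilon$ in each plane. In the new coordinates all these sets $B$ are copies of $K$. They have volume $\lambda(K)$ because $Q_\epsilon$ has trace zero.

(b) *The body.* Divide $\{1,\dots,P\}$, where now $P=(5n+1)N$, into groups of $N$ consecutive integers. Let $k(p)$ be the position of $p$ in its group. Put $\xi=1/(20mPL)$ and $\rho=\xi/4$. For real $u,w$, let
$$F(u,w)=u^2+w^2+\sum_{a,p}\big(1-A(a,k(p))\big)\big(\rho^2-(|u|-a\xi)^2-(|w|-p\xi)^2\big)_+.$$
As in (a), $F$ is a maximum of convex functions. For $0\le p\le P$, put
$$K_p=\{(u,w,y)\in\mathbb R^3:\ |y-p^2\xi^2|+F(u,w+p\xi)\le1\}.$$
These sets are translates of $K_0$, and $K=K_0^m$ is the unit ball of an absolute norm.

*Reduction to elementary functions.* Fix a point $(u,w,y)$. We claim that on all but five groups, the function $p\mapsto1_{K_p}(u,w,y)$ is either constant or a row of $A$. The function
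$$\varphi(t)=|y-t^2|+u^2+(w+t)^2=u^2+w^2+2wt+\max(y,\,2t^2-y)$$
is convex, so its sublevel sets are intervals.

If $|w|\le\xi/2$, membership in $K_p$ is equivalent to
$$\varphi(p\xi)+\alpha\big(1-A(a,k(p))\big)\le1,$$
where $a$ and $\alpha\in[0,\rho^2]$ do not depend on $p$. The claim holds on every group on which the indicators of $\varphi(p\xi)\le1$ and $\varphi(p\xi)\le1-\alpha$ are constant. This excludes at most four groups.

If $|w|>\xi/2$, membership is equivalent to $\varphi(p\xi)\le1$, unless $1-\rho^2<\varphi(p\xi)\le1$. This exception occurs for at most one $p$ on the linear branch of $\varphi$, and for at most two on the quadratic branch. The indicator of $\varphi(p\xi)\le1$ is nonconstant on at most two groups. This proves the claim.

Given $n$ nodes, we can therefore choose, in each of the $m$ factors, a group that is exceptional for no node. The translates $K_{p_1}\times\dots\times K_{p_m}$, with $p_j$ in the chosen groups, are indexed by $k\in\{1,\dots,N\}^m$. Membership of each node is an elementary function of $k$.

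*The measure.* For $1\le a\le L$, put
$$S_a=\{|u-a\xi|\le\rho/2,\quad|w|\le\rho^2/16,\quad\rho^2/4\le1-y-u^2-w^2\le\rho^2/2\}.$$
On $S_a$, we have $\rho^2/8\le1-\varphi(p\xi)\le5\rho^2/8<\alpha$. Hence a point of $S_a$ lies in $K_p$, $1\le p\le P$, exactly when $A(a,k(p))=1$. The set
$$S_0=\{|y|+u^2+w^2\le1-1/(4m)\}$$
lies in every $K_p$. The sets $S_0,\dots,S_L$ are disjoint.

Let $\mu_0$ be uniform on the union of the $mL$ products having one factor $S_a$ with $a\ge1$ and all other factors $S_0$. The translate indexed by $k$ has measure $(mL)^{-1}\sum_{j,a}A(a,k_j)$, so Lemma 5.5 gives (5.8). Finally,
$$\lambda(K_0)\le\pi,\qquad\lambda(S_0)=\pi\big(1-\tfrac1{4m}\big)^2,\qquad\lambda(S_a)=\rho^5/32\quad(a\ge1).$$
We may thus take $V=64\pi\rho^{-5}\le(qnLN)^C$. □

**Proof of Theorem 3.2.** Let $c_1$ be a small absolute constant, and let $n\le qe^{c_1\Lambda}$. Suppose first that $c_1\Lambda\ge1$. With $m=\lfloor q/3\rfloor\ge q/5$, choose
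$$h=\lceil c_1\Lambda\rceil,\qquad\ell=\lceil400n/(mh)\rceil.$$
Then $mL\ge400n$ and $\log(2LN)\le Cc_1\Lambda$, with $C$ independent of $c_1$. For small enough $c_1$, Proposition 5.1(a) gives
$$V\le2^\Lambda\le2^{1/\gamma}Mv.$$
If $c_1\Lambda\ge\log q$, Proposition 5.1(b) gives the same estimate.

Rescale so that $\lambda(K)=v$. Then $\mu_0$ has density at most $2^{1/\gamma}M$. Let $\mu_1$ be a probability measure with density at most $2^{-1/\gamma}M$, supported away from the bounded family in the proposition. Put $\mu=\frac14\mu_0+\frac34\mu_1$. Since $\min(1,x)\le x^\gamma$, we have
$$\mu(S)\le\big(\tfrac12+\tfrac38\big)(M\lambda(S))^\gamma,$$
so (2.1) holds. By (5.8),
$$\mathscr E_n(\mathscr B(K,v),\mu)\ge\frac1{120\sqrt\ell}\ge c\min\big(1,\sqrt{q\Lambda/n}\big).$$
This proves (b), and it proves (a) when $c_1\Lambda\ge1$.

If $c_1\Lambda<1$, then $n\le eq$. Take $K$ to be a cube of volume $v$, and take $\mu$ uniform on it; this measure satisfies (2.1). Hinrichs [9] proved that star discrepancy at most $\varepsilon$ requires at least $cq/\varepsilon$ points, for every $\varepsilon$ below an absolute constant. Nodes outside the cube can be moved to its upper corner without changing their membership in half-open anchored boxes. These boxes are increasing limits of copies of $K$. Hence $\mathscr E_n(\mathscr B(K,v),\mu)\ge c$, which completes the proof. □

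## References

[1] C. Aistleitner, Covering numbers, dyadic chaining and discrepancy, J. Complexity 27 (2011) 531–540.

[2] C. Aistleitner, J. Dick, Low-discrepancy point sets for non-uniform measures, Acta Arith. 163 (2014) 345–369.

[3] J. Beck, W.W.L. Chen, Irregularities of Distribution, Cambridge University Press, Cambridge, 1987.

[4] B. Berger, The fourth moment method, SIAM J. Comput. 26 (1997) 1188–1207.

[5] G. Calafiore, M.C. Campi, Uncertain convex programs: randomized solutions and confidence levels, Math. Program. 102 (2005) 25–46.

[6] J. Dick, Optimal polynomial tractability exponents for the inverse star discrepancy, arXiv:2607.23571, 2026.

[7] S. Floyd, M. Warmuth, Sample compression, learnability, and the Vapnik–Chervonenkis dimension, Machine Learning 21 (1995) 269–304.

[8] S. Heinrich, E. Novak, G.W. Wasilkowski, H. Woźniakowski, The inverse of the star-discrepancy depends linearly on the dimension, Acta Arith. 96 (2001) 279–302.

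[9] A. Hinrichs, Covering numbers, Vapnik–Červonenkis classes and bounds for the star-discrepancy, J. Complexity 20 (2004) 477–483.

[10] R. Kannan, L. Lovász, M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma, Discrete Comput. Geom. 13 (1995) 541–559.

[11] L. Lovász, M. Simonovits, Random walks in a convex body and an improved volume algorithm, Random Structures Algorithms 4 (1993) 359–412.

[12] D.A. McAllester, Some PAC-Bayesian theorems, Machine Learning 37 (1999) 355–363.

[13] H.N. Mhaskar, On the tractability of multivariate integration and approximation by neural networks, J. Complexity 20 (2004) 561–590.

[14] H.N. Mhaskar, T. Mao, Tractability of approximation by general shallow networks, arXiv:2308.03230, 2023.

[15] I. Molchanov, S. Nagy, Depth based on translates of a convex body: geometry, floating bodies, and empirical theory, arXiv:2610.26108, 2026.

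[16] M. Naszódi, S. Taschuk, On the transversal number and VC-dimension of families of positive homothets of a convex body, Discrete Math. 310 (2010) 77–82.

[17] F. Nazarov, M. Sodin, A. Volberg, The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions, arXiv:math/0108212, 2001.
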